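\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\tO}{\tilde O}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}

\begin{document}

\title{The logarithmic gain of Frame Restart in Dynamic-Frame Aloha with known population size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic-Frame Aloha, with every frame read to its end, identifies a known number $n$ of tags in $ne-\zeta_0\ln n+O(1)$ slots on average, where $\zeta_0\approx1.09$. We determine what is gained when a frame can be abandoned after any slot at no cost. For feedback with finitely many outcomes, which reveals successes and satisfies a mild aperiodicity condition, the minimum over all frame lengths and restart rules is $ne-\zeta(\rho)\ln n+O(1)$. Here $\rho$ is the fraction of the variance of the slot occupancy explained by the feedback, and $\zeta(\rho)$ is the value of a Brownian stopping problem. Restarting after every slot gives the coefficient $e/2$, and is optimal up to $O(1)$ slots if and only if $\rho\le(2+\sqrt6)/(4e)$. The usual empty/success/collision feedback lies above this threshold, and for it an explicit rule attains a coefficient of at least $1.71$. If instead the feedback reveals the number of tags in each slot, the minimum is $ne-(2\zeta_0+o(1))\ln n\,\ln\ln n$.
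\end{abstract}

\section{Introduction}

Dynamic-Frame Aloha (DF-Aloha) was introduced by Schoute \cite{schoute} and is now a standard way of arbitrating the replies of radio frequency identification tags. The reader announces a frame of $r$ slots, and each of the $n$ unidentified tags picks a slot at random. Tags that are alone in their slot are identified. The others form the backlog of the next frame.

For known $n$, Barletta, Borgonovo and Cesana \cite{bbc} showed that the best setting is $r=n$, and that the identification period then has average length
\begin{equation}
ne-\zeta_0\ln n+O(1),\qquad \zeta_0=-\frac{1}{2\ln(1-e^{-1})}\approx1.09. \label{eq:plain}
\end{equation}
They require each frame to be read to its end, and set aside the versions of the protocol with Frame Restart, in which the reader may open a new frame after any slot.

Optimal reading strategies for such versions were obtained by Zhu and Yum \cite{zhu} through a first-passage analysis. The closest earlier work is by Barletta, Borgonovo and Filippini \cite{bbf}. For known $n$ they replaced the numerical tables of the optimal strategy by simpler equations and proposed a simple suboptimal rule. They also proved that restart does not raise the asymptotic efficiency above $e^{-1}$. When $n$ is unknown, restart serves a different purpose, which is to shorten the estimation phase \cite{ae2}.

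Any benefit of restart with known $n$ must therefore appear in the second term of (\ref{eq:plain}). One benefit is elementary. A reader that sets $r=n$ and restarts after every slot runs slotted Aloha with the best transmission probability, and needs on average
\begin{equation}
\sum_{k=1}^n\Big(1-\frac1k\Big)^{-(k-1)}=ne-\frac e2\ln n+O(1) \label{eq:slotted}
\end{equation}
slots, with $e/2\approx1.36$. This raises the question of whether, once restart is free, frames are of any use. Staying in a frame has an advantage, because the unread slots are fewer and the number of tags in each is less variable. It also has a risk, because the load of the unread slots drifts away from one. The reader can watch this drift only as well as its feedback allows.

In this paper we answer the question and find the optimal second term. For finite feedback, as defined in Section II, it is $-\zeta(\rho)\ln n$ up to $O(1)$, and it depends on the feedback through a single number $\rho$. Frames improve the coefficient in (\ref{eq:slotted}) exactly when
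\[
\rho>\rho_c=\frac{2+\sqrt6}{4e}\approx0.409 .
\]
Success/failure feedback has $\rho=0$. Empty/success/collision feedback has $\rho\approx0.880$, and for it we give an explicit rule with coefficient at least $1.71$. When the reader sees collision multiplicities, the second term grows to order $\ln n\ln\ln n$. To our knowledge, the second term under Frame Restart had not been determined for any of these kinds of feedback. We do not have a closed form for $\zeta(\rho)$ above the threshold.

The proof begins with Lemma \ref{le:verify}, which reduces the problem to a single frame, and Lemma \ref{le:far}, which discards frame lengths far from $n$. Lemma \ref{le:embed} replaces the remaining frames by a Brownian motion, with an error proportional to the number of slots read, and yields Theorem \ref{th:main}. Theorem \ref{th:threshold} locates the threshold, Corollary \ref{co:rule} gives the explicit rule, and Theorem \ref{th:mult} treats multiplicities. The number $\sqrt6$ comes from Davis's sharp inequality $\E B_\sigma^4\ge(3-\sqrt6)^2\,\E\sigma^2$ for stopped Brownian motion \cite{davis}. We borrow the special function behind that inequality, and the use of martingales at square-root boundaries \cite{shepp}. Appendix A computes the law of the next slot, and Appendix B constructs the function needed below the threshold.

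\section{Analysis}

In a frame of length $r$ with backlog $n$, let $X_t$ be the number of tags in slot $t$. After that slot the reader sees an outcome $O_t$ drawn from a law $K(\cdot|X_t)$, independently across slots given the occupancies. We call the feedback \emph{finite} if:
\begin{enumerate}
\item there are finitely many outcomes;
\item one of them, the success, occurs if and only if $X_t=1$;
\item some outcome $o^*$ has $K(o^*|k)K(o^*|k+1)>0$ for some $k$.
\end{enumerate}
We also consider \emph{multiplicity feedback}, $O_t=X_t$.

A \emph{frame rule} is a length $r\ge1$ together with a stopping time $\tau\in\{1,\dots,r\}$ of the outcomes, possibly randomized. Let $S_t$ count the successes in the first $t$ slots, and put $S=S_\tau$. After $\tau$ slots a new frame starts, at no cost, with backlog $n-S$. Let $L(n)$ be the least average number of slots needed to identify all tags. Then $L(0)=0$ and
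\begin{equation}
L(n)=\inf\frac{\E\tau+\E[L(n-S);\,S>0]}{\PR(S>0)}, \label{eq:bellman}
\end{equation}
the infimum being over frame rules with $\PR(S>0)>0$.

Below, $c$ and $C$ are positive constants that do not depend on $n$ or on the frame rule, and $\tO(x)$ is a quantity bounded in modulus by $Cx(\ln n)^C$. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$, and an event is negligible if its probability is. For a real sequence $a=(a_k)$ and a frame rule, put
\[
J_a=\E\Big[eS-\tau-\sum_{k=n-S+1}^na_k\Big].
\]
We write $J_\zeta$ when $a_k=\zeta/k$.

\begin{lemma}\label{le:verify}
Let $\Phi(n)=ne-\sum_{k\le n}a_k$.
\begin{enumerate}
\item[(a)] If $J_a\le0$ for all large $n$ and all frame rules, then $L(n)\ge\Phi(n)-O(1)$.
\item[(b)] Suppose that a strategy uses at each backlog a frame rule with $\PR(S>0)>0$, and that $J_a\ge0$ for this rule when $n$ is large. Then its average length is at most $\Phi(n)+O(1)$.
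\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have $\E\tau+\E[\Phi(n-S);S>0]=\PR(S>0)\Phi(n)-J_a$. Choose the $O(1)$ constant to cover the small values of $n$. Both claims then follow by induction from (\ref{eq:bellman}), used in (b) without the infimum.
\end{IEEEproof}

After $t$ slots, $N_t=n-X_1-\dots-X_t$ tags lie in the $m_t=r-t$ unread slots. Conditioning on $X_1,\dots,X_t$ gives
\begin{equation}
\E[eS-\tau]=\E\sum_{t<\tau}g(N_t,m_t),\qquad g(N,m)=e\frac Nm\Big(1-\frac1m\Big)^{N-1}-1. \label{eq:comp}
\end{equation}
With $x=N/m$ we have $1+g\le e^{1/m}xe^{1-x}$ and $xe^{1-x}\le1-\frac14\min\{1,(x-1)^2\}$. Hence
\begin{equation}
g(N,m)\le\frac2m-\frac14\min\{1,(N/m-1)^2\}. \label{eq:gbound}
\end{equation}
Call a frame \emph{matched} if $|r-n|\le\sqrt n\ln^2n$.

\begin{lemma}\label{le:far}
For any feedback and all large $n$, every frame rule with an unmatched length has $\E[eS-\tau]<0$.
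\end{lemma}
\begin{IEEEproof}
If $r<\sqrt n\ln^2n$, then $\E S\le n(1-1/r)^{n-1}$ is negligible, while $\tau\ge1$.

Otherwise let $\eta=\min\{1,|n/r-1|\}$. Then $r\eta\ge\sqrt n\ln^2n$, $r\eta^2\ge\frac12\ln^4n$ and $\eta^2\ge1/n$. Outside a negligible event, $|N_t/m_t-1|\ge\eta/2$ for all $t\le r/2$. This is certain if $r>4n$, and follows from Hoeffding's inequality for the binomial variables $N_t$ if $r\le4n$. By (\ref{eq:gbound}), the terms of (\ref{eq:comp}) with $t\le r/2$ are then at most $-\eta^2/20$ each, and add up to at most $-c\ln^4n$.

Since $g\le0$ when $m\ge3n$, the positive terms in a frame always add up to $O(\ln n)$. So every nonempty partial sum in (\ref{eq:comp}) is at most $-\eta^2/20$ outside the negligible event, and at most $O(\ln n)$ on it.
\end{IEEEproof}

Until Corollary \ref{co:rule} included, the feedback is finite. Let $X$ be Poisson with mean one and let $O$ be its outcome. Discard outcomes that never occur, and define
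\[
q_o=\PR(O=o),\qquad \mu_o=\E[X|O=o],\qquad \rho=\sum_oq_o(\mu_o-1)^2 .
\]
Then $\sum_oq_o\mu_o=1$ and $1-\rho=\E\,\mathrm{Var}(X|O)$, which is positive by condition 3). In a matched frame put
\[
Y_t=n-r-\sum_{i\le t}(\mu_{O_i}-1),\qquad v_t=n-\rho t,\qquad \lambda_t=1+\frac{Y_t}{v_t},
\]
\[
W_t=\sqrt n\,(\lambda_t-1),\qquad s_t=\frac n{v_t}-1 .
\]
The variable $\lambda_t$ estimates the load of the unread slots.

The history up to $t$ is \emph{typical} if, for all $t'\le t$, each outcome $o$ occurs $t'q_o\pm\sqrt n\ln^3n$ times in the first $t'$ slots. A typical history has $W_t=\tO(1)$. Property \ref{pr:next} in Appendix A shows that atypical histories are negligible, and that after a typical one
\begin{align}
\PR(O_{t+1}=o\,|\,O_1,\dots,O_t)&=q_o\big(1+(\mu_o-1)(\lambda_t-1)\big)+\tO(n^{-1}), \label{eq:next}\\
ep_t-1&=\frac{1+s_t-W_t^2}{2n}+\tO(n^{-3/2}), \label{eq:succ}
\end{align}
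where $p_t=\PR(X_{t+1}=1|O_1,\dots,O_t)$. Negligible events can be absorbed in error terms proportional to $\E\tau$, because $\tau\ge1$. In particular, matched frames have $\E S\ge\E\tau/3$ for large $n$.

A success in slot $t+1$ adds $e-\zeta/(n-S_t)$ to the variable that defines $J_\zeta$, and typically $S_t=t/e+\tO(\sqrt n)$. Therefore
\begin{equation}
J_\zeta=\frac1n\,\E\sum_{t<\tau}\Big[\frac{1+s_t-W_t^2}{2}-\frac{\zeta}{e-t/n}\Big]+\tO(n^{-3/2})\,\E\tau . \label{eq:J}
\end{equation}

We now define the limit problem. For $0<\rho<1$ let
\[
\theta=1-\frac1{e\rho},\qquad \bar s=\frac\rho{1-\rho},\qquad
f_\zeta(s,w)=\frac1{2\rho}\Big[\frac{1+s-w^2}{(1+s)^2}-\frac{2\zeta/e}{(1+s)(1+\theta s)}\Big].
\]
Note that $1+\theta s>0$ on $[0,\bar s]$. If $B$ is a Brownian motion with $B_0=0$ and $\sigma\le\bar s$ is a stopping time, It\^o's formula gives
\begin{equation}
\E\int_0^\sigma f_\zeta(s,B_s)\,ds=\frac1{2\rho}\,\E\frac{B_\sigma^2}{1+\sigma}-\zeta\,\E\ln\frac{1+\sigma}{1+\theta\sigma}. \label{eq:ito}
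\end{equation}
Define $\zeta(0)=e/2$ and, for $0<\rho<1$,
\begin{equation}
\zeta(\rho)=\sup_{\sigma\le\bar s,\ \E\sigma>0}\ \frac{\E\big[B_\sigma^2/(1+\sigma)\big]}{2\rho\,\E\ln\big[(1+\sigma)/(1+\theta\sigma)\big]}. \label{eq:zeta}
\end{equation}
The supremum is finite, since $f_\zeta\le0$ for large $\zeta$. Allowing independent randomization of $\sigma$ does not change it. The choice $\sigma=\bar s$ gives $\zeta_0$, and constant times $\sigma\downarrow0$ give $\zeta(\rho)\ge e/2$.

\begin{lemma}\label{le:embed}
Let $\rho>0$ and fix $\zeta$. The outcomes of a matched frame can be constructed together with a Brownian motion $B$, with $B_0=W_0$, and times $0=T_0\le\dots\le T_r$, so that the following hold.
\begin{enumerate}
\item[(a)] Outside a negligible event, for all $t$, we have $T_{t+1}-T_t=\tO(n^{-1})$, $T_t=s_t+\tO(n^{-1/2})$, and $B_s=W_t+\tO(n^{-1/2})$ on $[T_t,T_{t+1}]$.
\item[(b)] For every frame rule, $T_\tau$ is a randomized stopping time of $B$. For every stopping time $\sigma$ of $B$, the time $\tau=r\wedge\min\{t\ge1:T_t\ge\sigma\}$ defines a frame rule.
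\item[(c)] In both cases of (b), $\E T_\tau\le C\,\E\tau/n$ and
\[
J_\zeta=\E\int_0^{T_\tau\wedge\bar s}f_\zeta(s,B_s)\,ds+\tO(n^{-3/2})\,\E\tau .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
From the definitions,
\[
W_{t+1}-W_t=\frac{\sqrt n}{v_{t+1}}\big[\rho(\lambda_t-1)-(\mu_{O_{t+1}}-1)\big],\qquad
\Delta s_t:=s_{t+1}-s_t=\frac{n\rho}{v_tv_{t+1}} .
\]
After a typical history the increment of $W$ is $O(n^{-1/2})$. By (\ref{eq:next}), its conditional mean is $\tO(n^{-3/2})$ and its conditional variance is $\Delta s_t(1+\tO(n^{-1/2}))$. Let $\xi_t$ be the centred increment after a typical history, and zero after any other.

We embed the martingale differences $\xi_t$ by Skorokhod's method \cite{hall}. Given the past, an independent uniform variable selects two outcomes whose values of $\xi_t$ bracket zero. The exit of $B_{T_t+\cdot}-B_{T_t}$ from that interval defines $T_{t+1}$ and chooses $O_{t+1}$, with the correct conditional law. Outcomes with $\xi_t=0$ are chosen directly, with $T_{t+1}=T_t$.

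Let $\mathcal H_t$ be generated by $B$ up to $T_t$ and by the uniform variables used so far. The later outcomes have the same law given $\mathcal H_t$ as given $O_1,\dots,O_t$. So every $\mathcal H$-stopping time is a randomized stopping time of the outcomes. Conversely, the $T_t$ are stopping times of $B$ once the uniform variables are given, and $O_t$ is known at time $T_t$. This proves (b).

The exit intervals have length $O(n^{-1/2})$, so the variables $n(T_{t+1}-T_t)$ have uniformly exponential conditional tails. Moreover $\E[T_{t+1}-T_t|\mathcal H_t]=\E[\xi_t^2|\mathcal H_t]\le C/n$, which gives the bound on $\E T_\tau$. Bernstein's inequality for martingales gives the first two estimates in (a). The third holds because the conditional means removed from $W$ add up to $\tO(n^{-1/2})$.

For (c), extend $f_\zeta$ by $f_\zeta(s,w)=f_\zeta(\bar s,w)$ for $s>\bar s$. We have $(1+\theta s_t)/(1+s_t)=1-t/(en)$ and $\Delta s_t=\rho(1+s_t)^2/n+O(n^{-2})$. So (\ref{eq:J}) reads
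\[
J_\zeta=\E\sum_{t<\tau}f_\zeta(s_t,W_t)\,\Delta s_t+\tO(n^{-3/2})\,\E\tau .
\]
Within the same error we may replace $\Delta s_t$ by $T_{t+1}-T_t$, by conditioning on $\mathcal H_t$. By (a) we may then replace each term by $\int_{T_t}^{T_{t+1}}f_\zeta(s,B_s)ds$. All these variables have polynomially bounded second moments, so the negligible event does no harm. Finally, by (a), the part of the integral beyond $\bar s$ has expectation $\tO(n^{-1/2})\PR(\tau\ge n/2)$ plus a negligible term, which is $\tO(n^{-3/2})\E\tau$.
\end{IEEEproof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
For every finite feedback,
\[
L(n)=ne-\zeta(\rho)\ln n+O(1).
\]
This value is attained by a strategy that always sets $r=n$.
\end{theorem}
\begin{IEEEproof}
Write $\zeta=\zeta(\rho)$. For $\rho>0$ let
\[
U_{\zeta'}(h,w)=\sup_{h\le\sigma\le\bar s}\E\Big[\int_h^\sigma f_{\zeta'}(s,B_s)\,ds\ \Big|\ B_h=w\Big].
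\]
Then
\begin{equation}
U_{\zeta'}(h,w)\le U_{\zeta'}(h,0). \label{eq:mirror}
\end{equation}
Indeed, let $B'=w-B$ until $B$ hits $w/2$, and $B'=B$ afterwards. This is a Brownian motion started at zero with $|B'|\le|B|$, and $f_{\zeta'}$ decreases in $|w|$. By (\ref{eq:ito}) and (\ref{eq:zeta}), $U_\zeta(0,0)=0$.

\textbf{Part I} (lower bound). Every matched frame has $J_\zeta\le\tO(n^{-3/2})\E\tau$. For $\rho>0$ this follows from Lemma \ref{le:embed} and (\ref{eq:mirror}). For $\rho=0$ it follows from (\ref{eq:J}), since $s_t=0$.

Take $a_k=\zeta/k+k^{-5/4}$. For large $n$, matched frames have $J_a\le J_\zeta-n^{-5/4}\E\tau/3\le0$. Unmatched frames have $J_a\le0$ by Lemma \ref{le:far}. Lemma \ref{le:verify}(a) gives the bound.

\textbf{Part II} (upper bound). If $\zeta=e/2$, use (\ref{eq:slotted}). Suppose $\zeta>e/2$. We need a nearly optimal Brownian stopping time whose mean is not too small.

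Let $h=n^{-1/2}$ and $\zeta'=\zeta-h$. For large $n$ we have $f_{\zeta'}\le-c$ on $s\le h$. By (\ref{eq:zeta}) and (\ref{eq:mirror}), some stopping time $\sigma$ satisfies
\[
0<\E\int_0^\sigma f_{\zeta'}(s,B_s)\,ds\le\PR(\sigma>h)\,\big(U_{\zeta'}(h,0)-ch\big).
\]
Hence $U_{\zeta'}(h,0)>ch$. In other words, there is a stopping time $\sigma'\le\bar s-h$ of a Brownian motion started at zero with
\[
\E\int_0^{\sigma'}f_{\zeta'}(h+s,B_s)\,ds>ch .
\]
Since $f_{\zeta'}\le C-cw^2$, this implies $\E\sigma'\ge ch$ and $\E\int_0^{\sigma'}B_s^2ds\le C\,\E\sigma'$. Also $f_\zeta(s,w)\ge f_{\zeta'}(h+s,w)-Ch(1+w^2)$, and so
\[
\E\int_0^{\sigma'}f_\zeta(s,B_s)\,ds\ge-Ch\,\E\sigma' .
\]

Take $r=n$, and let $\tau$ be the frame rule that Lemma \ref{le:embed}(b) associates with $\sigma'$. Since $s_n=\bar s$, outside a negligible event
\[
\sigma'-\tO(n^{-1/2})\,\mathbf 1\{\tau=n\}\le T_\tau\le\sigma'+\tO(n^{-1}).
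\]
Thus $\E\sigma'\le C\,\E\tau/n$, and in particular $\E\tau\ge c\sqrt n$. By Lemma \ref{le:embed}(c),
\[
J_\zeta\ge-Ch\,\E\tau/n-\tO(n^{-1})-\tO(n^{-3/2})\,\E\tau\ge-\tO(n^{-3/2})\,\E\tau .
\]
Lemma \ref{le:verify}(b), with $a_k=\zeta/k-k^{-5/4}$, completes the proof.
\end{IEEEproof}

The next theorem tells when frames beat slotted Aloha.

\begin{theorem}\label{th:threshold}
We have $\zeta(\rho)=e/2$ for $0\le\rho\le\rho_c=(2+\sqrt6)/(4e)$, and $\zeta(\rho)>e/2$ for $\rho_c<\rho<1$. Hence, with finite feedback, restarting after every slot is optimal up to $O(1)$ slots if and only if $\rho\le\rho_c$.
\end{theorem}
\begin{IEEEproof}
The parameter $\theta$ increases with $\rho$, and equals $\theta_c=5-2\sqrt6$ at $\rho_c$. We have
\begin{equation}
2\rho f_{e/2}(s,w)=\frac1{(1+s)^2}\Big[\frac{\theta s(1+s)}{1+\theta s}-w^2\Big]. \label{eq:fe2}
\end{equation}

\textbf{Part I} ($0<\rho\le\rho_c$). Put $y=\ln(1+s)$ and $Z_y=B_s/\sqrt{1+s}$. Then $Z$ is an Ornstein--Uhlenbeck process with generator $\frac12\partial_z^2-\frac z2\partial_z$, and
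\[
2\rho f_{e/2}(s,B_s)\,ds=\Big(\frac{\theta s}{1+\theta s}-Z_y^2\Big)dy .
\]
The right side increases with $\theta$, and $y\le-\ln(1-\rho_c)<0.527$. By Property \ref{pr:super} in Appendix B, its integral up to any stopping time has nonpositive mean. So $\zeta(\rho)\le e/2$.

\textbf{Part II} ($\rho>\rho_c$). Following \cite{davis}, let $\beta_0=3-\sqrt6$ and
\[
V_0(s,w)=\frac{(\beta_0s-w^2)^2}{2\sqrt6},\qquad
H(s,w)=w^4-6sw^2+3s^2=(\beta_0s-w^2)\big((3+\sqrt6)s-w^2\big).
\]
Then $(\partial_s+\frac12\partial_w^2)V_0=w^2-\theta_cs$, and $H(s,B_s)$ is a martingale. Where $w^2\le\beta_0s$ we have $0\le V_0\le H\le3s^2$.

Let $\sigma_\infty=\inf\{s\ge1:B_s^2\ge\beta_0s\}$, and $\sigma=\sigma_\infty\wedge M$ with $M>1$. Optional stopping gives
\[
\E[H(\sigma,B_\sigma);B_1^2<\beta_0]=\E[H(1,B_1);B_1^2<\beta_0]=:\kappa_0>0 .
\]
It follows that $\E V_0(\sigma,B_\sigma)\le\E V_0(1,B_1)+\kappa_0$ for all $M$. Since $H$ vanishes on the boundary, it also follows that $\PR(\sigma_\infty\ge M)\ge\kappa_0/(3M^2)$. Hence $\E\sigma^2\to\infty$ as $M\to\infty$, and for a large fixed $M$
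\[
I:=\E\int_0^\sigma(\theta s-B_s^2)\,ds=\frac{\theta-\theta_c}2\,\E\sigma^2-\E V_0(\sigma,B_\sigma)>0 .
\]
Now shrink this rule by Brownian scaling, multiplying time by a small $\delta$. By (\ref{eq:fe2}), the integral of $2\rho f_{e/2}$ under the scaled rule has mean $\delta^2I+O(\delta^3)>0$. So $\zeta(\rho)>e/2$.

The last statement follows from Theorem \ref{th:main} and (\ref{eq:slotted}).
\end{IEEEproof}

With empty/success/collision feedback, $\mu_o$ takes the values $0$, $1$ and $(e-1)/(e-2)$. The last of these is Schoute's factor $2.39$ \cite{schoute}. Thus
\[
\rho=\rho_3=\frac{e-1}{e(e-2)}\approx0.880,\qquad\theta=\frac1{e-1}.
\]
Suppose instead that the reader tells an empty slot from a collision only with probability $p$, and otherwise records a plain failure. Then $\rho=p\rho_3$, so frames improve the coefficient exactly when $p>\rho_c/\rho_3\approx0.465$.

The following rule ends the frame when, by (\ref{eq:succ}), the success probability of the next slot falls to about $1/e$. As noted above, a simple suboptimal rule was already proposed in \cite{bbf}. Our purpose here is a proven bound on the logarithmic term.

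\begin{corollary}\label{co:rule}
With empty/success/collision feedback, let $I_t$ and $C_t$ count the empty and the collided slots among the first $t$. Set $r=n$, and restart at the end of the frame or, if earlier, as soon as
\[
\Big(I_t-\frac{C_t}{e-2}\Big)^2\ge n-\rho_3t .
\]
This strategy needs at most $ne-1.71\ln n+O(1)$ slots on average. In particular, $\zeta(\rho_3)\ge1.71$.
\end{corollary}
\begin{IEEEproof}
The condition is $W_t^2\ge1+s_t$. Let $\sigma_\infty=\inf\{s:B_s^2\ge1+s\}$ and $\sigma=\sigma_\infty\wedge\bar s$. Brownian motion crosses this boundary immediately after touching it, so Lemma \ref{le:embed}(a) gives $T_\tau-\sigma\to0$ in probability. The integral in Lemma \ref{le:embed}(c) is dominated by $C(1+\max_{s\le\bar s}B_s^2)$. Hence $J_{1.71}$ converges to (\ref{eq:ito}) evaluated at $\zeta=1.71$. By Lemma \ref{le:verify}(b), it suffices to show that the ratio in (\ref{eq:zeta}) exceeds $1.71$ for this $\sigma$.

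The martingale $1+s-B_s^2$ vanishes at $\sigma$ unless $\sigma=\bar s$. So
\[
\E\frac{B_\sigma^2}{1+\sigma}=1-\frac{\E[1+\sigma-B_\sigma^2]}{1+\bar s}=\rho .
\]
The ratio is therefore at least $1/(2\E[-\ln\chi])$, where $\chi=\theta+(1-\theta)x$ and $x=1/(1+\sigma_\infty)$.

Let $w_k(z)=\sum_{j\text{ even}}c_jz^j$, with $c_0=1$ and $(j+2)(j+1)c_{j+2}=(j+2k)c_j$. Then $e^{-ky}w_k(Z_y)$ is a martingale until $|Z|$ reaches one, and so $\E x^k=1/w_k(1)$. Summing the series gives $w_1(1)\approx2.41069$ and $w_2(1)\approx4.32137$. Hence $\bar\chi=\E\chi\approx0.75538$ and $\mathrm{Var}\,\chi\approx0.01037$. Since $\chi\ge\theta$,
\[
-\ln\chi\le-\ln\bar\chi-\frac{\chi-\bar\chi}{\bar\chi}+\frac{(\chi-\bar\chi)^2}{2\bar\chi\theta}.
\]
Thus $\E[-\ln\chi]<0.28055+0.01180=0.29235$, and the ratio exceeds $1.71$.
\end{IEEEproof}

We turn to multiplicity feedback, where $N_t$ is observed. Consider $N$ tags placed at random in $m$ slots, and put $D_t=(N_t-m_t)/\sqrt{m_t}$. For $m_t\ge2$, a direct computation and a Taylor expansion of $g$ give
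\[
\tfrac12\E[D_{t+1}^2-D_t^2\,|\,N_t]=\frac{N_t-m_tD_t^2}{2m_t^2}=g(N_t,m_t)+O\big((1+|D_t|^3)\,m_t^{-3/2}\big).
\]
The expansion is needed only for $|N_t/m_t-1|\le1/2$, since elsewhere the error term dominates both sides. If $|D_0|\le3$, then $\E|D_t|^3\le C$, because $N_t$ is binomial. The errors are then summable, and every stopping time $\tau\le m-1$ satisfies
\begin{equation}
\E\sum_{t<\tau}g(N_t,m_t)=\tfrac12\E D_\tau^2+O(1). \label{eq:D}
\end{equation}

\begin{lemma}\label{le:lil}
As $n\to\infty$, uniformly in $N\ge0$, $m\le2n$ and stopping times $0\le\tau\le m$,
\[
\E\sum_{t<\tau}g(N_t,m_t)\le(1+o(1))\ln\ln n .
\]
\end{lemma}
\begin{IEEEproof}
Let $j_0=\lceil(\ln\ln n)^2\rceil$. By (\ref{eq:gbound}), the last $j_0$ slots contribute $O(\ln j_0)$, and earlier slots with $|D_t|>3$ contribute nonpositive terms. By the Markov property we may therefore assume that $|D_0|\le3$, $m>j_0$ and $\tau\le m-j_0$. Then $\lambda=N/m=1+o(1)$.

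Let $N^{(j)}$ be the number of tags in the last $j$ slots, and
\[
R=\max_{j_0\le j\le m}\sqrt j\,\big|N^{(j)}/j-\lambda\big| .
\]
Then $|D_\tau|\le R+3$. Fix $\delta\in(0,1)$ and cover $[j_0,m]$ by $O(\ln n)$ intervals $[a,(1+\delta)a]$. The sequence $N^{(j)}/j$ is a martingale as $j$ decreases. On each interval, Doob's maximal inequality and Bernstein's bound for the binomial law apply, and they give
\[
\PR(R\ge z)\le C\ln n\,\exp\Big(-\frac{z^2}{2(1+\delta)(\lambda+z/\sqrt{j_0})}\Big).
\]
For $z\le\delta\sqrt{j_0}$ the exponent is at most $-z^2/(2(1+\delta)(1+2\delta))$. For larger $z$ it is at most $-cz\sqrt{j_0}$, and this range contributes $o(1)$ to $\E R^2$. Integrating the tail,
\[
\E R^2\le2(1+\delta)(1+2\delta)\ln\ln n+O(1).
\]
Apply (\ref{eq:D}) and let $\delta\to0$.
\end{IEEEproof}

\begin{theorem}\label{th:mult}
With multiplicity feedback, $L(n)=ne-(2\zeta_0+o(1))\ln n\,\ln\ln n$.
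\end{theorem}
\begin{IEEEproof}
Fix $\delta\in(0,1/4)$. Let $\ell_k=(\ln\ln k)/k$ for $k\ge3$ and $\ell_1=\ell_2=0$, so that $\sum_{k\le n}\ell_k\sim\ln n\ln\ln n$.

\textbf{Part I} (lower bound). Take
\[
a_k=\kappa\ell_k+\frac{13}{\delta k},\qquad\kappa=\frac{1+2\delta}{-\ln(1-(1-2\delta)/e)} .
\]
We show that $J_a\le0$ for large $n$. We may assume $\E[eS-\tau]>0$. Then the frame is matched, by Lemma \ref{le:far}, and $1\le\E\tau<3\E S$.

Let $t_1=\lceil(1-\delta)n\rceil$. Use (\ref{eq:gbound}) before $t_1$ and Lemma \ref{le:lil} afterwards, to get
\[
\E[eS-\tau]\le\frac{12\,\E S}{\delta n}+(1+\delta)\,\PR(\tau>t_1)\ln\ln n .
\]
Outside a negligible event $S_{t_1}\ge(1-2\delta)n/e$, by Property \ref{pr:next}(a) applied to empty/success/collision outcomes. If moreover $\tau>t_1$, then $\kappa\sum_{k=n-S+1}^n\ell_k\ge(1+\delta)\ln\ln n$. Hence $J_a\le0$. Apply Lemma \ref{le:verify}(a), and note that $\kappa\to2\zeta_0$ as $\delta\to0$.

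\textbf{Part II} (upper bound). For large $n$, set $r=n$ and stop at the first $t$ with $D_t^2\ge2(1-\delta)\ln\ln n$, or else at $t=n-1$.

Let $k=\lfloor n/\ln n\rfloor$. The number of tags in the last $k$ slots is binomial, and is within total variation distance $k/n$ of a Poisson variable of mean $k$ \cite{barbour}. So the occupancies of these slots are within the same distance of independent Poisson variables of mean one. The Darling--Erd\H os theorem \cite{darling} implies that the partial sums $\Sigma_j$ of independent, identically distributed variables with mean zero, variance one and finite third moment satisfy
\[
\max_{j\le k}\frac{|\Sigma_j|}{\sqrt{2j\ln\ln k}}\to1\quad\text{in probability}.
\]
Applied to the slots counted from the end, this shows that the threshold is reached with probability $1-o(1)$. By (\ref{eq:D}), $\E[eS-\tau]\ge(1-\delta-o(1))\ln\ln n$.

On the other hand, $S\le S_n$, and $S_n=n/e+\tO(\sqrt n)$ outside a negligible event. So
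\[
\E\sum_{j=n-S+1}^n\ell_j\le\Big(\frac1{2\zeta_0}+o(1)\Big)\ln\ln n .
\]
Lemma \ref{le:verify}(b) applies with $a_j=2\zeta_0(1-2\delta)\ell_j$. Let $\delta\to0$.
\end{IEEEproof}

\section{Conclusions}

With a known backlog and free restarts, the efficiency of DF-Aloha stays at $e^{-1}$, but the second term of the identification time has three regimes. Finite feedback with $\rho\le(2+\sqrt6)/(4e)$ saves only a bounded number of slots over slotted Aloha. Finite feedback with larger $\rho$, including the usual ternary one, saves a further multiple of $\ln n$, given by (\ref{eq:zeta}). Multiplicity feedback saves $(2\zeta_0+o(1))\ln n\ln\ln n$ slots. An explicit evaluation of (\ref{eq:zeta}) above the threshold remains open.

\appendices
\section{}

\begin{property}\label{pr:next}
For finite feedback and a matched frame:
\begin{enumerate}
\item[(a)] the event that the history is not typical is negligible;
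\item[(b)] (\ref{eq:next}) and (\ref{eq:succ}) hold uniformly over typical histories with $t<r$.
\end{enumerate}
\end{property}
\begin{IEEEproof}
(a) The occupancies are independent Poisson variables of mean $n/r$, conditioned on their sum being $n$. This event has probability at least $c/\sqrt n$. Without the conditioning, the outcomes are independent with probabilities $q_o+O(n^{-1/2}\ln^2n)$, and Hoeffding's inequality gives the claim.

(b) We use the saddle-point method. Let
\[
h_o(z)=e^{-z}\sum_kK(o|k)\frac{z^k}{k!},\qquad\Psi(z)=e^{rz}\prod_{i\le t}h_{O_i}(z).
\]
The observed history has probability $n!\,r^{-n}[z^n]\Psi(z)$. So the next outcome is $o$ with probability $[z^n](\Psi h_o)/[z^n]\Psi$. Write $\lambda=\lambda_t=1+\tO(n^{-1/2})$ and $z=\lambda e^{i\phi}$. By Cauchy's formula this probability is $\langle h_o(z)\rangle$, where
\[
\langle u\rangle=\frac{\int_{-\pi}^\pi u\,\psi\,d\phi}{\int_{-\pi}^\pi\psi\,d\phi},\qquad
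\psi(\phi)=e^{-in\phi}\frac{\Psi(\lambda e^{i\phi})}{\Psi(\lambda)} .
\]

The function $\psi$ is the characteristic function of $\Xi-n$, where $\Xi$ is a sum of $r$ independent variables. Of these, $r-t$ are Poisson with mean $\lambda$, and $t$ are Poisson with mean $\lambda$ conditioned on the outcomes $O_1,\dots,O_t$. Their third moments are bounded. Given outcome $o$, the mean is $\mu_o+(\lambda-1)\mathrm{Var}(X|O=o)+O((\lambda-1)^2)$. By typicality,
\[
\sum_{i\le t}\mathrm{Var}(X|O=O_i)+r-t=v_t+\tO(\sqrt n).
\]
It follows that
\[
\E\Xi=r+\sum_{i\le t}(\mu_{O_i}-1)+(\lambda-1)v_t+\tO(1)=n+\tO(1),\qquad\mathrm{Var}\,\Xi=v_t+\tO(\sqrt n).
\]
Hence $\psi(\phi)=e^{-v_t\phi^2/2}(1+\tO(n^{-1/2}))$ for $|\phi|\le n^{-1/2}\ln n$.

At least $cn$ of the summands are either unconditioned or conditioned on $o^*$. Each of these has two consecutive atoms of probability at least $c$. So $|\psi(\phi)|\le e^{-cn\phi^2}$ on $[-\pi,\pi]$, and the remaining range of $\phi$ is negligible.

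We obtain $\langle\phi\rangle=\tO(n^{-1})$ and $\langle\phi^2\rangle=1/v_t+\tO(n^{-3/2})$. On the central range $z-1=\lambda-1+i\phi+\tO(n^{-1})$, and so
\[
\langle z-1\rangle=\lambda-1+\tO(n^{-1}),\qquad\langle(z-1)^2\rangle=(\lambda-1)^2-\frac1{v_t}+\tO(n^{-3/2}).
\]
The expansion $h_o(z)=q_o+q_o(\mu_o-1)(z-1)+O(|z-1|^2)$ now gives (\ref{eq:next}). For the success outcome, $eh_o(z)=ze^{1-z}=1-\frac12(z-1)^2+O(|z-1|^3)$, which gives (\ref{eq:succ}).
\end{IEEEproof}

\section{}

In this appendix $\theta=5-2\sqrt6$, and primes denote derivatives in $y$.

\begin{property}\label{pr:super}
Let $Z$ have generator $\frac12\partial_z^2-\frac z2\partial_z$ and $Z_0=0$. Put $k(y)=\theta(e^y-1)/(1+\theta(e^y-1))$. Then every stopping time $\sigma\le0.527$ satisfies
\[
\E\int_0^\sigma\big(k(y)-Z_y^2\big)\,dy\le0 .
\]
\end{property}
\begin{IEEEproof}
We have $k=(\ell-\theta)/(1-\theta)$, where $\ell=\theta e^y/(1-\theta+\theta e^y)$ solves $\ell'=\ell(1-\ell)$. Thus $k'(0)=\theta$, $k''(0)=\theta(1-2\theta)<0.0808$, and
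\[
k'''=\frac{\ell'(1-6\ell')}{1-\theta}\le\frac1{24(1-\theta)}<0.048 .
\]
So $k\le\bar k:=y\gamma$, where $\gamma=\theta+0.0404y+0.008y^2$.

Parametrize time by $y=0.53\,x(2-x)$, with $0\le x<1$, and define
\[
\beta=3-\sqrt6-0.3x,\qquad b=y\beta,\qquad\alpha=\frac14\Big(1-\frac\gamma\beta\Big).
\]
With $d=(b-z^2)_+$, let
\[
V(y,z)=\alpha d^2-\frac{d^3}{30}.
\]
Since $\beta>1/4$ and $\gamma<1/8$, we have $\alpha>1/8$. Also $b<0.3$, so $V\ge0$. For $y\le0.527$ the function $V$ is $C^1$ and piecewise smooth, with bounded derivatives, and $V(0,0)=0$. By It\^o's formula it suffices to prove
\[
Q:=\Big(\partial_y+\frac12\partial_z^2-\frac z2\partial_z\Big)V+\bar k-z^2\le0 .
\]

Where $z^2>b$ we have $Q=\bar k-z^2\le0$. Where $z^2<b$, differentiation gives
\[
Q=(4\alpha b+\bar k-b)+\big[1-2\alpha(3-b'-b)-0.4b\big]d+\big[\alpha'-2\alpha+0.1(5-b'-b)\big]d^2+0.1d^3 .
\]
The constant term vanishes by the choice of $\alpha$. So $Q/d$ is a convex function of $d$, and we need only check it at $d=0$ and $d=b$. At $d=0$ it equals $-G/(2\beta)$, and at $d=b$ it equals $-F/(4\beta)$, where
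\begin{align*}
F&=\beta\big[\bar k'+(2-0.4b)(1-b')\big]-\gamma(6-b'),\\
G&=(\beta-\gamma)(3-b'-b)-2\beta(1-0.4b).
\end{align*}

Both $F$ and $G$ vanish exactly at $x=0$, by the values $\theta=5-2\sqrt6$ and $\beta=3-\sqrt6$. Since $b'=\beta-0.15\,x(2-x)/(1-x)$, the following are polynomials. Their coefficients are shown rounded to five decimals:
\begin{align*}
\frac{1-x}xF&=0.05602-0.24371x+0.34229x^2-0.13918x^3+0.04458x^4-0.00555x^5,\\
\frac{1-x}xG&=0.02465-0.06695x+0.01638x^2+0.06235x^3-0.01375x^4\\
&\qquad-0.00661x^5+0.00316x^6-0.00036x^7 .
\end{align*}
Put $u=x-\frac12$, so that $|u|\le\frac12$. Allowing for the rounding,
\begin{align*}
\frac{1-x}xF&\ge0.056-0.244x+0.342x^2-0.14x^3\\
&=0.002-0.007u+0.132u^2-0.14u^3\\
&\ge0.002-0.007u+0.062u^2,\\[1ex]
\frac{1-x}xG&\ge0.0246-0.067x+0.016x^2+0.062x^3-0.018x^4\\
&=0.001725-0.0135u+0.082u^2+0.026u^3-0.018u^4\\
&\ge0.001725-0.0135u+0.0645u^2 .
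\end{align*}
Both quadratics have negative discriminant. Hence $F\ge0$ and $G\ge0$, and $Q\le0$.
\end{IEEEproof}

\end{document}
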